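# Decontamination without Joint Irreducibility: A Sharp Two-to-One Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mutual contamination model, one observes samples from several mixtures of unknown base distributions with unknown weights. The nonparametric theory of these models rests on joint irreducibility, which requires every class to have nearly pure regions. We determine how far this requirement can be relaxed by counting. Say that a set of classes *absorbs* another class if their mixture contains a positive proportion of it. We prove that label noise, mixed membership and partial label models are identifiable as soon as absorbing any $q$ classes takes at least $2q+2$ others. No anchors, genericity or geometric scattering are needed. For demixing, the threshold $2q+1$ is insufficient, as is every finite threshold that is eventually at most $2q$. Under a support version of the condition, we give an estimator with a root-$n$ rate on general sample spaces. Without support assumptions, joint irreducibility permits consistent demixing, but its slightest relaxation does not.

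## 1. Introduction

Many learning problems ask for pure distributions when only mixtures of them can be sampled. In a mutual contamination model, $L\ge2$ base distributions $P_1,\dots,P_L$ are defined on an arbitrary measurable space. For $i=1,\dots,M$, the learner receives an i.i.d. sample of size $n_i$ from $\tilde P_i=\sum_j\pi_{ij}P_j$. In matrix form,
$$\tilde{\mathbf P}=\Pi\mathbf P,$$
where the row-stochastic mixing matrix $\Pi$ is unknown. Katz-Samuels, Blanchard and Scott (2019), henceforth KBS, studied three instances.

**Multiclass Classification with Label Noise:** Here $M=L$, the $i$th sample consists of the examples labeled $i$, and $\mathbf P$ must be recovered in the correct order.

**Demixing of Mixed Membership Models:** The samples are unlabeled, and $\mathbf P$ must be recovered up to a permutation. Topic modeling is the case of a finite sample space.

**Classification with Partial Labels:** The zero pattern of $\Pi$ is known, and $\mathbf P$ must be recovered in the correct order.

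KBS identify all three models when the base distributions are *jointly irreducible*. This is the anchor assumption for general domains: each class must dominate all the others, by an arbitrarily large factor, somewhere in the sample space. They also derive a necessary condition for maximal factorizations, which amounts to pairwise irreducibility. Their results leave open where identifiability begins between these two conditions.

Our contributions are as follows.

(i) All three models are identifiable if no $q$ classes are absorbed by $2q+1$ or fewer others (Theorem 1). This can hold when no class has an anchor and each class overlaps only a bounded number of others.

(ii) The ratio two is optimal, even for arbitrarily weak label noise. For demixing, $2q+2$ is the weakest affine threshold that suffices (Theorem 2).

(iii) In the hierarchy running from pairwise to joint irreducibility, level $k$ suffices for demixing if and only if $k>L/2$ (Theorem 3).

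(iv) Under a support version of our condition, decontamination is Lipschitz stable and can be done at the root-$n$ rate (Theorems 4 and 5).

(v) Joint irreducibility alone permits consistent demixing. If the model class also allows a single absorption, no consistent estimator exists (Theorem 6).

### 1.1 Notation

Let $[L]=\{1,\dots,L\}$; we call its elements classes. For $\gamma\in\mathbb R^L$, write $\gamma^T\mathbf P=\sum_i\gamma_iP_i$, and let $\operatorname{pos}(\gamma)$ and $\operatorname{neg}(\gamma)$ be the numbers of positive and negative entries of $\gamma$. Inequalities between vectors are entrywise, and those between measures are setwise. The all-ones vector is $\mathbf 1$, the identity matrix is $\mathrm{Id}$, and $x_+=\max(x,0)$. A *factorization* of $\tilde{\mathbf P}$ is a pair $(\Pi,\mathbf P)$ with $\tilde{\mathbf P}=\Pi\mathbf P$. A class *charges* a set if it gives the set positive probability. An *anchor* for a class is a set charged by that class alone.

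## 2. Related Work

### 2.1 Multiclass Classification with Label Noise

Blanchard et al. (2010) introduced irreducibility, and Scott et al. (2013) applied it to binary label noise. Blanchard and Scott (2014) defined joint irreducibility and proved consistency for multiclass label noise. Scott (2015) obtained a two-sample rate under an anchor condition. Li et al. (2021) dispense with anchors by minimizing the determinant of the transition matrix, assuming that the class posteriors are *sufficiently scattered*. Their hypothesis constrains the numerical values of the posteriors. Ours does not, and it can hold when determinant minimization returns the wrong answer (Section 4.3).

### 2.2 Demixing Mixed Membership Models

On finite spaces, joint irreducibility is separability (Donoho and Stodden, 2003; Arora et al., 2012). The main alternative is again sufficient scattering (Huang et al., 2014, 2016). Under an expanded form of it, Barbarino et al. (2025) prove an error bound of square-root order in the perturbation, and of linear order near separability.

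The closest combinatorial results are those of Anandkumar et al. (2012) and Ge and Zou (2015). The first assumes generic weights, and requires every set $S$ of at least two topics to use at least $|S|+d_{\max}$ words, where $d_{\max}$ is the largest support size. The second assumes subset separability together with geometric conditions on the data. Our condition is also of expansion type, but it compares classes with classes, and it allows arbitrary weights and arbitrary additional words. Krone and Kubjas (2021) give zero-pattern conditions that are necessary for infinitesimal rigidity. The support-based uniqueness criterion of Wang and Yuan (2026) reduces for matrices to two-sided separability.

On general domains, KBS prove that demixing is consistent when every class has an anchor, without a rate. Fan et al. (2026) obtain rates for smooth densities through an induced topic model. Kanamori et al. (2026) replace irreducibility by marginal independence.

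Several of our tools are classical. The support form of our $k$th level is the cover-free property of Kautz and Singleton (1964). Choosing between a vector and its negative by counting signs is the standard argument that limits the neighborliness of polytopes (Grünbaum, 1967; Donoho and Tanner, 2005). Small symmetric examples of non-uniqueness appear in Laurberg et al. (2008). The link between Baire's theory and consistent estimation goes back to Le Cam and Schwartz (1960).

### 2.3 Classification with Partial Labels

Liu and Dietterich (2014) treat the realizable case, and KBS extend identifiability to jointly irreducible classes. We keep the assumption of KBS on the partial labels and weaken their assumption on the classes.

## 3. Conditions for Identifiability

**Definition 1.** A set $I\subset[L]$ *absorbs* a nonempty set $J\subseteq[L]\setminus I$ if, for some finite $C$,
$$\sum_{j\in J}P_j\le C\sum_{i\in I}P_i .$$

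Equivalently, the average of the $P_i$, $i\in I$, is not irreducible with respect to the average of the $P_j$, $j\in J$. On a finite space, this says that the supports indexed by $I$ cover those indexed by $J$.

**Definition 2.** Let $g$ map the positive integers to $\mathbb R\cup\{\infty\}$. We call $\mathbf P$ *$g$-irreducible* if the following equivalent conditions hold.

(a) Whenever $I$ absorbs $J$, we have $|I|\ge g(|J|)$.

(b) Whenever $\gamma^T\mathbf P\ge0$ and $\operatorname{neg}(\gamma)\ge1$, we have $\operatorname{pos}(\gamma)\ge g(\operatorname{neg}(\gamma))$.

To see the equivalence, note that if $\gamma^T\mathbf P\geq 0$, the positive indices of $\gamma$ absorb the negative ones. Conversely, an absorption gives such a $\gamma$, equal to $C$ on $I$, to $-1$ on $J$, and to $0$ elsewhere.

Joint irreducibility, condition **(A)** of KBS, is the case $g\equiv\infty$, in which nothing is absorbed. Their necessary condition **(A′)** is the case $g\equiv2$. We study two intermediate conditions.

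**(A★)** $\mathbf P$ is $g$-irreducible for $g(q)=2q+2$.

**(A$_k$)** No set of at most $k$ classes absorbs another class; that is, $g\equiv k+1$.

For the mixing matrix we use the conditions of KBS, one for each problem.

**(B1)** $\Pi$ is invertible, and $\Pi^{-1}$ has positive diagonal and nonpositive off-diagonal entries.

**(B2)** $\Pi$ has full column rank.

**(B3)** $\Pi$ has full column rank, and its known zero pattern has distinct columns.

Condition **(A★)** is unchanged when each $P_i$ is reweighted by its own function, bounded above and away from zero. If it holds for the restrictions of the $P_i$ to some region, it holds whatever they do elsewhere. For $L\le4$ it coincides with **(A)**. For $L\ge5$ it is strictly weaker.

**Proposition 1.** Condition **(A★)** holds in each of the following cases, for all positive masses of the regions mentioned.

1. $L\ge5$, and every pair of classes has a region charged by exactly that pair.
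2. $L\ge7$ classes are arranged on a cycle, and every pair at distance at most three has such a region.
3. $L\ge12s$, and each of $N\ge5\cdot4^{s-1}L\log(L+1)$ regions is charged by exactly $s$ classes, chosen uniformly and independently across regions. Here the conclusion holds with probability at least $1-1/L$.

## 4. Results for the Population Case

As in KBS, a set of conditions *identifies* a problem if any two factorizations of the same $\tilde{\mathbf P}$ that satisfy them agree. For demixing, agreement is up to relabeling the classes.

### 4.1 Sufficiency

**Theorem 1.** Conditions **(A★)** and **(B2)** identify the demixing problem, including the number of classes. Conditions **(A★)** and **(B1)** identify the label noise problem. Conditions **(A★)** and **(B3)** identify the partial label problem.

Under joint irreducibility, the distributions in the span of $\tilde{\mathbf P}$ form a simplex whose vertices are the $P_i$. Under **(A★)** they form a convex body that may have infinitely many extreme points, so a different argument is needed.

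We intersect the simplices of two competing factorizations and examine a vertex of the intersection. This vertex mixes $s$ distributions of the first factorization and, say, $s'\ge s$ of the second. Varying the $s'$ weights lets us prescribe $s'-1$ coefficients that were zero in the first representation. After a possible sign reversal, we obtain $q\ge s-1$ negative coefficients and at most $s+q\le2q+1$ positive ones. This contradicts **(A★)** unless $s=s'=1$.

### 4.2 Necessity

**Theorem 2.**

1. Suppose $g$ is finite and $g(q)\le2q$ for all large $q$. Then, for some $L$, $g$-irreducibility identifies neither the demixing problem nor the label noise problem. The two competing mixing matrices can satisfy **(B1)** and be arbitrarily close to the identity.
2. Let $g(q)=cq+d$ with $c,d$ real. Then $g$-irreducibility and **(B2)** identify the demixing problem for every $L$ if and only if $c\ge2$ and $c+d>3$.

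Every affine condition that passes the test in statement 2 implies **(A★)**. For thresholds that are constant in $q$ but may depend on $L$, the answer is also exact.

**Theorem 3.** Let $L\ge3$ and $1\le k\le L-1$. Conditions **(A$_k$)** and **(B2)** identify the demixing problem with $L$ classes if and only if $k>L/2$.

The necessary and the sufficient conditions of KBS are the levels $k=1$ and $k=L-1$. Identifiability begins halfway between them.

### 4.3 Comparison with Volume Criteria

Let the sample space consist of the ten pairs from $[5]$. Let $P_1$ be uniform on the pairs containing $1$. For $j\ge2$, let $P_j$ give mass $4/5$ to $\{1,j\}$ and mass $1/15$ to each other pair containing $j$. By Proposition 1, **(A★)** holds.

The measure $Q=\frac54(P_2+\dots+P_5)-4P_1$ is the uniform distribution on the pairs avoiding $1$, and
$$\frac{P_1+10P_2+20(P_3+P_4+P_5)}{71}=\frac{33P_1+8Q+10(P_3+P_4+P_5)}{71}.$$
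Take five linearly independent mixtures of the $P_i$ that are close to this distribution and average to it. They also factor through $(P_1,Q,P_3,P_4,P_5)$, with a mixing matrix $\Pi'$ satisfying $|\det\Pi'|=\frac45|\det\Pi|$.

With equally likely noisy labels, the absolute determinant of the label transition matrix is proportional to $|\det\Pi|$ divided by the product of the class priors. This is also smaller for the false factorization, since $33\cdot8\cdot10^3>10\cdot20^3$. Thus minimizing either determinant fails, while Theorem 1 applies. Conversely, sufficient scattering can hold without anchors when $L=3$, so neither condition contains the other.

## 5. Estimators for the Finite Sample Setting

From now on $L$ is known. Fix a class $\mathcal E$ of measurable sets that contains the whole space, and put $\|\mu\|=\sup_{E\in\mathcal E}|\mu(E)|$. For a vector of measures, take the maximum over its entries.

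### 5.1 Stability

**Definition 3.** Let $c\ge2$ and $0<\alpha\le1$. We call $\mathbf P$ *$(c,\alpha)$-separated* if, for all disjoint $I,J\subseteq[L]$ with $J\neq\emptyset$ and $|I|<c|J|+2$, there are $E\in\mathcal E$ and $j\in J$ such that
$$P_i(E)=0\ \text{ for all } i\in I,\qquad P_j(E)\ge\alpha .$$

For example, let $\mathcal E$ contain the open balls of a Euclidean space, and suppose that covering any $q$ of the supports takes at least $2q+2$ other supports. Since supports are closed, $\mathbf P$ is then $(2,\alpha)$-separated for some $\alpha>0$. This includes the finite sample condition **(A″)** of KBS, under which no support is covered at all.

For $\Pi$ of full column rank, let $R=\min\{\max_i\sum_m|G_{im}|:G\Pi=\mathrm{Id}\}$. Note that $R\ge1$.

**Theorem 4.** Let $\mathbf P$ and $\mathbf P'$ be $(c,\alpha)$-separated, and let $\Pi,\Pi'$ be mixing matrices with $\Pi$ of full column rank. After relabeling the classes of $(\Pi',\mathbf P')$,
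$$\max\Big\{\|\mathbf P-\mathbf P'\|,\ \max_{i,j}|\pi_{ij}-\pi'_{ij}|\Big\}\le K(L,c,\alpha)\,R^2\,\|\Pi\mathbf P-\Pi'\mathbf P'\| .$$
One can take $K=(L/\alpha)^{O(L\log L)}$ when $c=2$, and $K=(L/\alpha)^{O_c(\log^2L)}$ when $c>2$.

The proof replaces the vertices used for Theorem 1 by repeated splitting. An approximate identity between two mixtures is written as a sum of approximate identities involving fewer classes. For $c>2$ the resulting constant is quasi-polynomial. Proposition 2 in Appendix D shows that no constant polynomial in $L$ and $1/\alpha$ is possible.

### 5.2 A Root-$n$ Estimator

Let $\mathcal E$ have VC dimension $V\geq 1$ and satisfy the usual measurability conditions. Let $n=\min_in_i$, and let $\tilde{\mathbf P}^\dagger$ be the vector of empirical distributions. We use the following form of the VC inequality (Devroye and Lugosi, 2001, Chapters 2–4). For a universal constant $c_0$, with probability at least $1-\delta$,
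$$\|\tilde{\mathbf P}^\dagger-\tilde{\mathbf P}\|\le\epsilon_n:=c_0\sqrt{\frac{V+\log(M/\delta)}{n}}.\tag{1}$$

**Algorithm 1: SeparatedFit$(\tilde{\mathbf P}^\dagger\mid c,\delta)$.** For $\hat\alpha=1,\frac12,\frac14,\dots$, look for a mixing matrix $\hat\Pi$ and a $(c,\hat\alpha)$-separated $\hat{\mathbf P}$ with $\|\hat\Pi\hat{\mathbf P}-\tilde{\mathbf P}^\dagger\|\le\epsilon_n$. At the first $\hat\alpha$ for which such a pair exists, return one.

**Theorem 5.** Suppose $\mathbf P$ is $(c,\alpha)$-separated and **(B2)** holds. With probability at least $1-\delta$, SeparatedFit stops and, after relabeling,
$$\max\Big\{\|\hat{\mathbf P}-\mathbf P\|,\ \max_{i,j}|\hat\pi_{ij}-\pi_{ij}|\Big\}\le2K(L,c,\alpha/2)\,R^2\,\epsilon_n .$$
Under **(B1)** or **(B3)**, on the same event, the correct labeling can be read from $\hat\Pi$ once $n$ is large enough.

The estimator needs neither $\alpha$ nor $R$. The exponent $1/2$ is optimal, since it is already the rate for estimating one probability from clean data.

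The result is also robust. Suppose $\mathbf P$ is only within $\zeta$ of a $(c,\alpha)$-separated vector. Using the tolerance $\epsilon_n+\zeta$ and applying Theorem 4 to that vector gives error $O(KR^2(\epsilon_n+\zeta))$. This is a stability analysis of the kind proposed in Section 6 of KBS.

### 5.3 Estimation without Support Conditions

Say that $\mathcal E$ *determines positivity* if every finite signed measure that is nonnegative on $\mathcal E$ is nonnegative. Euclidean balls have this property, by the Besicovitch differentiation theorem. Consistency below means convergence in probability in $\|\cdot\|$, up to relabeling.

**Theorem 6.**

1. If $\mathcal E$ is a VC class that determines positivity, a single estimator is consistent for every model satisfying **(A)** and **(B2)**.
2. Let the sample space be $\mathbb N$, let $\mathcal E$ contain the singletons, and let $M=L\ge5$. Consider the models satisfying **(B1)** in which at most one class is absorbed, and only by the set of all other classes. These models satisfy **(A★)**, but no estimator is consistent for all of them.

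Some assumption such as Definition 3 is therefore unavoidable in Theorem 5.

## 6. Discussion

Joint irreducibility has played two roles, and our results separate them. Identification needs only the two-to-one condition, and root-$n$ estimation needs only its support version. Joint irreducibility is special because it permits consistent estimation with no support assumption.

Our sharpness statements concern conditions expressed through the sizes of absorbing and absorbed sets. Other information, such as scattering or independence, can identify other models. For label noise we have fixed the optimal ratio but not the additive constant, and for partial labels we prove only sufficiency. SeparatedFit is a statistical procedure, and we do not know whether these models can be recovered in polynomial time.

## Appendix A. Outline of Appendices

Appendix B contains the examples and the non-identifiability constructions. Appendix C proves sufficiency and completes Theorems 1–3. Appendix D proves Theorems 4–6.

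## Appendix B. Factorization Results

### B.1 Proof of Proposition 1

If a region is charged by a member of $J$ and by no member of $I$, then $I$ does not absorb $J$.

1. An absorbing set must therefore contain all classes other than a given absorbed one. So $|J|=1$ and $|I|=L-1\ge4$.

2. If $I$ absorbs $J$, it contains the six neighbors of each member of $J$. Members of $J$ are thus at distance at least four, and their triples of successors are disjoint. Hence $|I|\ge\max(6,3|J|)\ge2|J|+2$.

3. Fix disjoint $I,J$ with $|J|=q\geq 1$ and $|I|\le2q+1$. Then $|I^c|\ge\max(q,L-2q-1)\ge(L-1)/3$. Draw the classes of a region one at a time. The first lies in $J$ with probability $q/L$. Each later one avoids $I$ with conditional probability at least $(|I^c|-s+1)/L\ge1/4$. So the probability that no region meets $J$ and avoids $I$ is at most
$$\exp(-Nq4^{1-s}/L)\le(L+1)^{-5q}.$$
There are at most $(L+1)^{4q}$ such pairs $(I,J)$, and $\sum_{q\ge1}(L+1)^{-q}=1/L$. ∎

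### B.2 The Ratio Two Is Necessary

**Lemma 1.** Let $A$ be an invertible $L\times L$ matrix with $A\mathbf 1=\mathbf 1$. There are linearly independent distributions $\mathbf P$ on a finite set such that $\mathbf P'=A\mathbf P$ consists of distributions and
$$\{\gamma:\gamma^T\mathbf P\ge0\}=\mathbb R_+^L+A^T\mathbb R^L_+,\qquad\{\gamma:\gamma^T\mathbf P'\ge0\}=\mathbb R_+^L+A^{-T}\mathbb R^L_+ .$$

*Proof.* The pointed polyhedral cone $\{w:w\ge0,\ Aw\ge0\}$ has $\mathbf 1$ in its interior. We can therefore choose one nonzero vector on each extreme ray so that the chosen vectors sum to $\mathbf 1$. Take these vectors as the sample points, and set $P_i(\{w\})=w_i$. Then $P'_j(\{w\})=(Aw)_j$, and both vectors consist of distributions.

The sample points span $\mathbb R^L$, which gives linear independence. The first identity is Farkas' lemma. The second follows by applying the first to $A^T\gamma$. ∎

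**Proof of Theorem 2, statement 1.** Choose $m$ so large that $g(q)\le m+q$ for all $q\le m$, and let $L=3m$. Call a vector $\gamma$ *good* if it is nonnegative, or if
$$\operatorname{neg}(\gamma)\le m\quad\text{and}\quad\operatorname{pos}(\gamma)\ge m+\operatorname{neg}(\gamma).$$
Adding a nonnegative vector preserves goodness.

For $t>0$, define a linear map $\Phi:(x,y,u)\mapsto(\bar x,\bar y,\bar u)$ on $(\mathbb R^m)^3$ by
$$\bar x=x+t\sigma\mathbf 1,\qquad\bar y=y-t\sigma\mathbf 1,\qquad\bar u+t\bar y=u+tx,\qquad\text{where }\sigma=\sum_i(x_i+y_i).$$
The map preserves $\sigma$ and is invertible. It fixes every nonnegative vector with $\sigma=0$.

Suppose $(x,y,u)\ge0$ and $\sigma>0$. All $m$ entries of $\bar x$ are positive. Since $\bar u_i+t\bar y_i\ge0$, whenever one of $\bar u_i,\bar y_i$ is negative the other is positive. So the image is good.

Similarly, if $(\bar x,\bar y,\bar u)\ge0$ and $\sigma>0$, then all entries of $y$ are positive and $u+tx\ge0$, so the preimage is good. Thus both $\Phi$ and $\Phi^{-1}$ send nonnegative vectors to good vectors.

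For small $t$, let $A^T$ be $\Phi$ with its columns rescaled by positive numbers to sum to one. Both $A^T$ and $A^{-T}$ still send nonnegative vectors to good vectors. Lemma 1 therefore gives $g$-irreducible $\mathbf P$ and $\mathbf P'=A\mathbf P$. Since $A$ has negative entries, $\mathbf P'$ is not a permutation of $\mathbf P$.

Fix any $\rho\in(0,1)$ and set $\Pi=(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^T/L$. Its entries are positive, and its inverse has positive diagonal and strictly negative off-diagonal entries. As $t\to0$ we have $A\to\mathrm{Id}$, so $\Pi'=\Pi A^{-1}$ has the same properties for small $t$. Its rows sum to one, and $\Pi'\mathbf P'=\Pi\mathbf P$. ∎

### B.3 Half of the Classes Do Not Suffice

**Lemma 2.** For $L\ge3$, there are two factorizations of one $\tilde{\mathbf P}$ that satisfy **(B2)** and **(A$_{\lfloor L/2\rfloor}$)** and do not agree up to relabeling.

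*Proof.* Let $m=\lceil L/2\rceil$, so that $2\le m<L$, and let the sample points be the $m$-subsets $S$ of $[L]$. Let $P_i$ be uniform on the sets containing $i$, and $P_i'$ uniform on the sets avoiding $i$. No $P_i$ equals any $P'_j$, because some $S$ contains both $i$ and $j$.

Suppose $|I|\le\lfloor L/2\rfloor$ and $j\notin I$. Some $S$ contains $j$ and avoids $I$, and some $S$ contains $I$ and avoids $j$. So both vectors satisfy **(A$_{\lfloor L/2\rfloor}$)**.

The incidence vectors of the $m$-subsets span $\mathbb R^L$, as do those of their complements. Hence both vectors of distributions are linearly independent. They have the same span, because
$$\mathbf 1_{\{i\notin S\}}=\frac1m\sum_j\mathbf 1_{\{j\in S\}}-\mathbf 1_{\{i\in S\}} .$$
Both simplices have the uniform distribution as barycenter. Any $L$ linearly independent distributions in the span that are close enough to this point factor through both, with invertible mixing matrices. ∎

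## Appendix C. Identification

**Lemma 3.** Let $\mathbf P$ and $\mathbf P'$ be linearly independent vectors of $L$ distributions with the same span. Suppose some mixture of the $P_i$ with all weights positive is also a mixture of the $P'_j$. If $\mathbf P'$ is not a permutation of $\mathbf P$, then for one of $\mathbf Q\in\{\mathbf P,\mathbf P'\}$ there are $\gamma,\gamma'\in\mathbb R^L$, each with a negative entry, such that $\gamma^T\mathbf Q\ge0$, $\gamma'^T\mathbf Q\ge0$, and
$$\operatorname{pos}(\gamma)\le2\operatorname{neg}(\gamma)+1,\qquad\operatorname{pos}(\gamma')\le\lfloor L/2\rfloor+1 .$$

*Proof.* Write $\mathbf P'=A\mathbf P$, and consider the pointed polyhedral cone
$$\mathcal C=\{(a,b)\in\mathbb R_+^L\times\mathbb R_+^L:a^T\mathbf P=b^T\mathbf P'\}=\{(a,b)\ge0:a=A^Tb\}.$$

**Step 1: a nontrivial extreme ray.** Suppose $a$ and $b$ each had a single nonzero entry on every extreme ray. Each extreme ray would then express an equality $P_i=P'_j$. The cone contains a point with all $a_i>0$, and that point is a sum of points on extreme rays. So every $P_i$ would equal some $P'_j$, and $\mathbf P'$ would be a permutation of $\mathbf P$.

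Hence some extreme ray has a generator $(a,b)$ whose supports $I$ and $J$ are not both singletons. The remaining argument is symmetric in $\mathbf P$ and $\mathbf P'$, so assume that $|I|\le|J|$. Then $|J|\ge2$.

**Step 2: its perturbations.** For $t$ supported on $J$, let $v(t)$ be the restriction of $A^Tt$ to $I^c$. If $v(t)=0$, then $(a,b)\pm\epsilon(A^Tt,t)\in\mathcal C$ for small $\epsilon$, and extremality makes $t$ a multiple of $b$. Since $v(b)=0$, the image $W\subseteq\mathbb R^{I^c}$ of this map has dimension $|J|-1$.

Let $v(t)\in W$ have $p$ positive and $q$ negative entries. For small $\epsilon>0$, the vector $\gamma=a+\epsilon A^Tt$ satisfies
$$\gamma^T\mathbf P=(b+\epsilon t)^T\mathbf P'\ge0,\qquad\operatorname{pos}(\gamma)=|I|+p,\qquad\operatorname{neg}(\gamma)=q .$$

**Step 3: choosing signs.** There is a set $S\subseteq I^c$ of $|J|-1$ coordinates such that $W$ projects onto $\mathbb R^S$.

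Take $v\in W$ equal to $-1$ on $S$. If it has more positive than negative entries, replace it by $-v$. In either case $q\ge p$ and $q\ge|J|-1\ge1$. Therefore
$$|I|+p\le|J|+q\le2q+1,$$
which gives $\gamma$.

Next take $v\in W$ with exactly one nonzero entry in $S$, and again choose its sign so that $q\ge p$. Then $q\ge1$ and $p+q\le L-|I|-|J|+2$. Therefore
$$|I|+p\le\frac{L+|I|-|J|}{2}+1\le \frac L2+1,$$
which gives $\gamma'$. ∎

**Proof of Theorems 1 and 3.** Each of **(A★)** and **(A$_k$)** with $k>L/2$ implies linear independence. Indeed, a nontrivial relation $\gamma^T\mathbf P=0$ can be signed so that $\operatorname{pos}(\gamma)\le\operatorname{neg}(\gamma)$. It then has $\operatorname{neg}(\gamma)\ge1$ and $\operatorname{pos}(\gamma)\le L/2$, which violates either condition.

Consider two factorizations that satisfy **(B2)** and the same one of these two conditions. Both vectors of base distributions are bases of the span of $\tilde{\mathbf P}$, so they have the same length. No column of $\Pi$ vanishes, so the average of the $\tilde P_i$ is a common mixture as required by Lemma 3. The vector $\gamma$ of that lemma would violate **(A★)**. The vector $\gamma'$ would violate **(A$_k$)**, since $\lfloor L/2\rfloor+1\le k$. Hence the base distributions agree up to relabeling. By linear independence, so do the mixing matrices.

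Under **(B1)**, relabeling permutes the rows of $\Pi^{-1}$. Each row has its only positive entry on the diagonal, so only the identity preserves **(B1)**. Under **(B3)**, only the identity preserves the zero pattern. This proves Theorem 1 and the sufficiency in Theorem 3. The necessity in Theorem 3 is Lemma 2. ∎

**Proof of Theorem 2, statement 2.** If $c\ge2$ and $c+d>3$, then $cq+d>2q+1$ for all $q\ge1$, so **(A★)** holds and Theorem 1 applies. If $c<2$, apply statement 1. If $c+d\le3$, use Lemma 2 with $L=4$. Every absorption there has $|I|=3$ and $|J|=1$, so both factorizations are $g$-irreducible. ∎

## Appendix D. Estimation

### D.1 Lemmas

Define
$$\theta=L/\alpha,\qquad r=\lceil\log_2(2L)\rceil,\qquad\Theta=\theta^r,\qquad\Lambda=3L^3\Theta,\qquad f(s)=\Big\lfloor\frac{(s-2)_+}{c-1}+\frac12\Big\rfloor .$$
Since $c\ge2$, we have $f(s)\le(s-2)_+$.

**Lemma 4.** Let $\mathbf P$ be $(c,\alpha)$-separated, let $|I|=s$, and let $\beta>0$. Suppose $|v^T\mathbf P(E)|\le\beta$ for every $E\in\mathcal E$ that no class in $I$ charges. Then at most $f(s)$ indices $i\notin I$ have $v_i>\Theta\beta$.

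*Proof.* Let $m_\ell$ be the larger of the two counts $|\{i\notin I:v_i>\theta^\ell\beta\}|$ and $|\{i\notin I:v_i<-\theta^\ell\beta\}|$. We claim that
$$c\,m_{\ell+1}\le(s-2)_++m_\ell .$$

Suppose not. Replacing $v$ by $-v$ if needed, the set $J=\{j\notin I:v_j<-\theta^{\ell+1}\beta\}$ has size $m_{\ell+1}\ge1$. The set $I'=I\cup\{i:v_i>\theta^\ell\beta\}$ is disjoint from $J$, and $|I'|\le s+m_\ell<c|J|+2$. The event $E$ that Definition 3 supplies for $(I',J)$ satisfies
$$v^T\mathbf P(E)<(L-1)\theta^\ell\beta-\alpha\theta^{\ell+1}\beta=-\theta^\ell\beta\le-\beta,$$
a contradiction.

Iterating the claim from $m_0\le L$ gives $m_r\le(s-2)_+/(c-1)+Lc^{-r}$, and $Lc^{-r}\le1/2$. ∎

Taking $I=\emptyset$ and applying the lemma to $\pm v$ gives
$$\|v\|_\infty\le\Theta\,\|v^T\mathbf P\|\quad\text{for all }v\in\mathbb R^L.\tag{2}$$

For the next two lemmas, let $\mathbf P$ and $\mathbf P'$ be $(c,\alpha)$-separated. Suppose that, for some matrices $A,B$ and some $\eta>0$,
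$$\|\mathbf P'-A\mathbf P\|\le\eta,\qquad\|\mathbf P-B\mathbf P'\|\le\eta .\tag{3}$$
A *pair* is a point $z=(a,b)\in\mathbb R_+^L\times\mathbb R_+^L$. Its *size* is its number of nonzero entries, and its *defect* is
$$D(z)=\|a^T\mathbf P-b^T\mathbf P'\|+\eta(\|a\|_1+\|b\|_1).$$

**Lemma 5.** Let $z=(a,b)$ with $a,b\ne0$, and let $s$ be the smaller of their support sizes. Then $z$ is a finite sum of pairs $z^k$, each of size at most $s+f(s)+1$, with $\sum_kD(z^k)\le\Lambda D(z)$.

*Proof.* Let $I$ and $J$ be the supports of $a$ and $b$. By symmetry assume $|I|=s$. Put $h_i=(b_jA_{ji})_{j\in J}\in\mathbb R^J$ and $\tau=\Theta D(z)>0$.

**Step 1: few coordinates are large.** Let $t\in\mathbb R^J$ with $\|t\|_\infty\le1$, and set $v_i=\langle t,h_i\rangle$. If no class in $I$ charges $E\in\mathcal E$, then
$$|v^T\mathbf P(E)|=\Big|\sum_jt_jb_j(A\mathbf P)_j(E)\Big|\le b^T\mathbf P'(E)+\eta\|b\|_1\le D(z).$$
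By Lemma 4, at most $f(s)$ indices $i\notin I$ have $\langle t,h_i\rangle>\tau$.

**Step 2: approximate low rank.** For $S\subseteq I^c$, let $\operatorname{vol}(S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by the $h_i$, $i\in S$, with $\operatorname{vol}(\emptyset)=1$. Choose $S$ to maximize $\operatorname{vol}(S)/(L\tau)^{|S|}$, and let $U$ be the span of these vectors. Comparing with $S\cup\{i\}$ shows that every $h_i$, $i\notin I$, is within Euclidean distance $L\tau$ of $U$.

Suppose $S\neq\emptyset$. Comparing with $S\setminus\{i\}$ shows that each $h_i$, $i\in S$, is at distance at least $L\tau$ from the span of the others. So the dual basis vectors $h_i^*\in U$ have norm at most $1/(L\tau)$. The vector $t=(L\tau/|S|)\sum_{i\in S}h_i^*$ has norm at most one. It satisfies $\langle t,h_i\rangle=L\tau/|S|>\tau$ for all $i\in S$, because $|S|<L$. Step 1 now gives $\dim U=|S|\le f(s)$, which also holds when $S=\emptyset$.

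**Step 3: splitting.** For $t\in\mathbb R^J$, let $\lambda(t)=\sum_jt_jb_j/\|b\|_1$ and $t^\circ=t-\lambda(t)\mathbf 1$. Define
$$a(t)_i=\lambda(t)a_i+\langle t^\circ,h_i\rangle\quad(i\in I),\qquad b(t)_j=t_jb_j\quad(j\in J),$$
with all other entries zero. These maps are linear, and $(a(\mathbf 1),b(\mathbf 1))=z$.

The pointed polyhedral cone $\{t:t\ge0,\ a(t)\ge0,\ t^\circ\perp U\}$ contains $\mathbf 1$. Write $\mathbf 1=\sum_kt^k$ with each $t^k$ on an extreme ray, and set $z^k=(a(t^k),b(t^k))$. Then $\sum_kz^k=z$.

At least $|J|-1$ independent constraints are active at $t^k$, and at most $f(s)$ of them come from $U$. So at least $|J|-1-f(s)$ of the $s+|J|$ inequalities are tight. Hence $z^k$ has size at most $s+f(s)+1$.

**Step 4: the total defect.** We have the identity
$$a(t)^T\mathbf P-b(t)^T\mathbf P'=\lambda(t)(a^T\mathbf P-b^T\mathbf P')+\sum_{j\in J}t_j^\circ b_j(A\mathbf P-\mathbf P')_j-\sum_{i\notin I}\langle t^\circ,h_i\rangle P_i .$$
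The numbers $\lambda(t^k)$ are nonnegative and sum to one, and $\sum_k|(t^k)^\circ_j|\le2$ for each $j$. Since $(t^k)^\circ\perp U$, Step 2 gives $|\langle(t^k)^\circ,h_i\rangle|\le L\tau\|(t^k)^\circ\|_1$ for $i\notin I$.

Taking norms and summing over $k$, the three terms contribute at most $\|a^T\mathbf P-b^T\mathbf P'\|$, $2\eta\|b\|_1$ and $2L^3\tau$. The $\ell_1$ norms of the $z^k$ add up to that of $z$. Thus
$$\sum_kD(z^k)\le(3+2L^3\Theta)D(z)\le\Lambda D(z).\qquad∎$$

**Lemma 6.** Let $d_i=\min_j\|P_i-P'_j\|$. Every pair $z=(a,b)$ satisfies $\sum_ia_id_i\le2\Lambda^TD(z)$, where one can take $T=2L$ in general and $T=O_c(\log L)$ when $c>2$.

*Proof.* Call a pair *terminal* if $a=0$, or $b=0$, or each has exactly one nonzero entry. A terminal pair satisfies $\sum_ia_id_i\le2D(z)$. This is trivial if $a=0$. If $b=0$, evaluating on the whole space gives $\|a\|_1\le D(z)$, and $d_i\le1$. In the remaining case, with nonzero entries $a_i$ and $b_j$, the same evaluation gives $|a_i-b_j|\le D(z)$. Hence
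$$a_i\|P_i-P'_j\|\le\|a_iP_i-b_jP'_j\|+|a_i-b_j|\le2D(z).$$

Starting from $z$, apply Lemma 5 in rounds to all nonterminal pairs. Each round multiplies the total defect by at most $\Lambda$.

Consider a nonterminal pair of size $N$. If $s=1$, its pieces have size at most two and are terminal. If $s\ge2$, they have size at most $2s-1\le N-1$. So $2L$ rounds suffice.

When $c>2$ and $s\geq 2$, the pieces also have size at most $\frac{c}{2(c-1)}N+\frac32$, and the coefficient of $N$ is less than one. All sizes are then $O_c(1)$ after $O_c(\log L)$ rounds, and $O_c(1)$ further rounds finish.

Summing the terminal bound over all pieces proves the lemma. ∎

### D.2 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take any $\epsilon>\|\Pi\mathbf P-\Pi'\mathbf P'\|$, and put $\xi=12L\Theta\Lambda^TR^2\epsilon$. We show that both errors are at most $2\Theta\xi$. Letting $\epsilon$ decrease then proves the theorem with
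$$K=24L\Theta^2\Lambda^T,$$
which has the stated order. If $\xi\ge\alpha/2$, then $2\Theta\xi\ge1$ and there is nothing to prove. So assume $\xi<\alpha/2$. In particular, $L\Theta R\epsilon\le1/2$.

**Step 1: the spans are close.** Let $G$ attain the minimum defining $R$, and put $B=G\Pi'$. Then $\|\mathbf P-B\mathbf P'\|\le R\epsilon$. By (2), every $v$ satisfies
$$\|v\|_1\le L\Theta\|v^T\mathbf P\|\le L\Theta\big(\|B^Tv\|_1+R\epsilon\|v\|_1\big),$$
so $\|v\|_1\le2L\Theta\|B^Tv\|_1$. Hence $B$ is invertible, and the rows of $A=B^{-1}$ have $\ell_1$ norm at most $2L\Theta$. Thus (3) holds with $\eta=2L\Theta R\epsilon$.

**Step 2: matching the base distributions.** The $m$th rows $\pi_m$ and $\pi'_m$ of the two mixing matrices form a pair with defect at most $\epsilon+2\eta\le3\eta$. For each $i$ we have $\sum_mG_{im}\pi_{mi}=1$, so some $m$ has $\pi_{mi}\ge1/R$. Lemma 6 gives
$$d_i\le6R\Lambda^T\eta=\xi .$$
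Definition 3 with singletons $I$ and $J$ shows that distinct $P_i$ are at distance at least $\alpha>2\xi$. Their nearest neighbors in $\mathbf P'$ are therefore distinct. After relabeling, $\|\mathbf P-\mathbf P'\|\le\xi$.

**Step 3: the mixing matrix.** Now $\|(\pi_m-\pi'_m)^T\mathbf P\|\le\epsilon+\xi\le2\xi$. By (2), $\|\pi_m-\pi'_m\|_\infty\le2\Theta\xi$. ∎

**Proof of Theorem 5.** On the event (1), the true factorization is feasible for every $\hat\alpha\le\alpha$. So the algorithm stops at some $\hat\alpha>\alpha/2$. Both $\mathbf P$ and $\hat{\mathbf P}$ are then $(c,\alpha/2)$-separated, and $\|\hat\Pi\hat{\mathbf P}-\Pi\mathbf P\|\le2\epsilon_n$. Theorem 4 gives the bound.

Under **(B1)**, order the classes so that each row of $\hat\Pi^{-1}$ has its largest entry on the diagonal. Under **(B3)**, order them to minimize the total mass of $\hat\Pi$ on the known zeros.

Applied to $\Pi$ itself, each rule selects the true order by strict inequalities. For the second rule, note that a permutation putting no mass on the zeros maps each column support into the next one along its cycles. These supports are then equal, so the permutation is the identity. By continuity, both rules remain correct when the estimation error is small enough. ∎

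**Proposition 2.** For any fixed $c\ge2$ and infinitely many $L$, every constant valid in Theorem 4 satisfies $K(L,c,1/L)\ge L^{\Omega(\log L)}$.

*Proof.* Let $w=\lceil c\rceil+2$. Take as classes the $L$ nodes of two complete $w$-ary trees of depth $h\geq1$, and let $\alpha=1/L\le1/(2w)$. Give each node $v$ a sample point $x_v$, with the two roots sharing one point, and let $\mathcal E$ consist of all sets. Let $P_v$ put mass $1-w\alpha$ on $x_v$. An internal node puts mass $\alpha$ on the point of each child. A leaf puts mass $w\alpha$ on an additional private point.

This vector is $(c,\alpha)$-separated. If $J$ contains a leaf, use its private point. Otherwise $J$ has $w|J|\ge c|J|+2>|I|$ children, and we use the point of a child outside $I$.

Let $\gamma_v=\pm(-\alpha/(1-w\alpha))^{\operatorname{depth}(v)}$, with opposite signs in the two trees. Then $\sum_v\gamma_v=0$ and $\|\gamma\|_\infty=1$. The measure $\gamma^T\mathbf P$ vanishes except at the private points, so $\|\gamma^T\mathbf P\|\le(2w\alpha)^h$.

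Let $\Pi=(\mathrm{Id}+\mathbf 1\mathbf 1^T/L)/2$, for which $R\le3$. Obtain $\Pi'$ by adding $\gamma^T/(2L)$ to one row, and take $\mathbf P'=\mathbf P$. Under every relabeling, the two matrices differ by at least $1/(2L)$ in some entry. Hence $9K\ge(L/(2w))^h$, and $h$ is of order $\log L$. ∎

### D.3 Proof of Theorem 6

**Statement 1.** Take $\delta=1/n$ in (1). Among all $(\hat\Pi,\hat{\mathbf P})$ with $\|\hat\Pi\hat{\mathbf P}-\tilde{\mathbf P}^\dagger\|\le\epsilon_n$, return one for which $\det(\hat\Pi^T\hat\Pi)$ is within $1/n$ of its infimum. This is the volume principle discussed in Section 2.

On the event (1), the truth is feasible. It therefore suffices to prove convergence, up to relabeling, of any deterministic sequence $(\Pi_n,\mathbf P_n)$ with
$$\|\Pi_n\mathbf P_n-\Pi\mathbf P\|\to0,\qquad\limsup_n\det(\Pi_n^T\Pi_n)\le\det(\Pi^T\Pi).$$

If $\|v^T\mathbf P\|=0$, then both $\pm v^T\mathbf P$ are nonnegative, so $v=0$ by **(A)**. Thus $v\mapsto\|v^T\mathbf P\|$ is a norm, and (2) holds with some constant. Step 1 of the proof of Theorem 4 then yields bounded matrices $A_n$ with $\|\mathbf P_n-A_n\mathbf P\|\to0$.

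From any subsequence, extract a further one along which $A_n\to A$ and $\Pi_n\to\Pi'$. Each $(A\mathbf P)_j$ is nonnegative on $\mathcal E$ and has total mass one, so it is a distribution. By **(A)**, the matrix $A$ is stochastic. Also $\Pi=\Pi'A$, so
$$0<\det(\Pi^T\Pi)=(\det A)^2\det(\Pi'^T\Pi')\le(\det A)^2\det(\Pi^T\Pi).$$
By Hadamard's inequality, a stochastic matrix with $|\det A|\ge1$ is a permutation matrix. This proves convergence.

**Statement 2.** The models satisfy **(A★)** because $L-1\ge4$. Suppose an estimator, based on $n$ observations from each $\tilde P_i$, is consistent for all of them.

**Step 1: a test.** For small $\rho>0$, let $H$ be the identity matrix with its first row replaced by $(1-\rho,\rho,0,\dots,0)$. Let $\mathcal B$ be the set of $(\Pi,\mathbf P)$ with the following properties:

- Both $\Pi$ and $\Pi H^{-1}$ have positive entries, and their inverses have positive diagonal and negative off-diagonal entries.
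- $P_1(\{1\})>1-\rho/4$, and $P_i(\{1\})<1/4$ for $i\ge2$.

With total variation distance on distributions, $\mathcal B$ is a nonempty open subset of a complete metric space.

Let $F_n$ be the event that some estimated base distribution gives $\{1\}$ mass above $1-\rho/2$. Let $\mathcal U_m$ be the set of points of $\mathcal B$ at which $\Pr(F_n)<1/2$ for some $n\ge m$. It is open, since $\Pr(F_n)$ is continuous in the model for each $n$.

**Step 2: each $\mathcal U_m$ is dense.** Points with $\mathbf P$ finitely supported and an anchor for each class are dense in $\mathcal B$. Fix one. Choose distinct unused sample points $x_i$, $i\ne2$, and for small $t>0$ put
$$Q_i=(1-t)(H\mathbf P)_i+t\delta_{x_i}\quad(i\ne2),\qquad Q_2=\big(1-(L-1)t^2\big)P_2+t^2\sum_{i\ne2}\delta_{x_i},$$
where $\delta_x$ is a point mass.

Every class other than $2$ keeps an anchor. The points $x_i$ show that class $2$ can be absorbed only by the set of all other classes. So the estimator is consistent at $(\Pi H^{-1},\mathbf Q)$. Since every $Q_i(\{1\})\le1-3\rho/4$, we have $\Pr(F_n)\to0$ at this model.

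The measure
$$Q_1-\rho(1-t)Q_2+t\sum_{i\ge3}Q_i$$
is nonnegative. At $x_1$ its mass is $t-\rho(1-t)t^2$. At $x_i$, $i\ge3$, its mass is $t^2-\rho(1-t)t^2$. Elsewhere $Q_1\ge\rho(1-t)P_2\ge\rho(1-t)Q_2$.

Let $B_t$ be the matrix that replaces $Q_1$ by the normalization of this measure and fixes the other $Q_i$. As $t\to0$ we have $B_t\to H^{-1}$, and hence
$$(\Pi H^{-1}B_t^{-1},\,B_t\mathbf Q)\to(\Pi,\mathbf P).$$
For small $t$ this point lies in $\mathcal B$, and it has the same contaminated distributions as $(\Pi H^{-1},\mathbf Q)$. It therefore lies in $\mathcal U_m$.

**Step 3: the contradiction.** For each class $j$ and integer $k\geq1$, consider the set of points at which $P_j(\{x\})>k\sum_{i\ne j}P_i(\{x\})$ for some $x$. This set is open and dense in $\mathcal B$. By Baire's theorem, some point lies in all of these sets and in every $\mathcal U_m$.

That point satisfies **(A)**, so consistency and $P_1(\{1\})>1-\rho/4$ force $\Pr(F_n)\to1$. But $\Pr(F_n)<1/2$ for infinitely many $n$, a contradiction. ∎
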